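# A Short Proof of Pereyra's Stability Theorem for General Linear Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A$ be an $m\times n$ matrix of any rank and let $b$ be an $m$-vector not orthogonal to the range of $A$. The minimal least squares solution of $Ax=b$ is $x=A^+b$, where $A^+$ is the Moore–Penrose pseudoinverse. We consider the following question.

PROBLEM. If $\hat A=A+\Delta A$ is close to $A$ and has the same rank, and $\hat x=\hat A^+b$, how large can $\|\hat x-x\|/\|x\|$ be?

Pereyra [6, Theorem 5.2] gave an explicit bound, valid in all compatible symmetric matrix norms. It refers to a maximal set $B$ of independent columns of $A$, and it requires the relative changes in both $A$ and $B$ to be small enough. His proof starts from formulas for perturbed pseudoinverses of full column rank and of full row rank, which are expanded in Neumann series. He then writes $A=BC$, bounds the perturbation induced on $C$, and carries the error through two successive least squares problems.

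The purpose of this note is to give a direct proof, in the same norms and for the same perturbations. The bound we reach is somewhat smaller than his (Theorem 5.1).

The method is a change of unknown. We write $\hat x=(I+H)u$, with $u$ in the row space of the *unperturbed* matrix. The normal equations for $\hat x$ then give

$$u+Ku=x+A^+Gb, \tag{1.1}$$

where $G$, $H$, $K$ are explicit small matrices, and the triangle inequality finishes the estimate. The whole proof consists of the two lemmas of §3 and a comparison of constants in §5. In §4, which is not needed for §5, the same lemmas give Pereyra's full rank theorem [6, Theorem 4.4] with its original constants.

The standard treatment of the problem today is that of Wedin [8] (see also Stewart [7]). It rests on the identity

$$\hat A^+-A^+=-\hat A^+\Delta A\,A^+ +\hat A^+\hat A^{+*}\Delta A^*(I-AA^+)+(I-\hat A^+\hat A)\Delta A^*A^{+*}A^+$$

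and on a bound for $\|\hat A^+\|_2$ taken from the perturbation theory of singular values. In the spectral norm Wedin's estimate is sharper than ours when the residual is small, but even there it does not contain Pereyra's (see the end of §5). To reach Pereyra's theorem from the identity, one must still control $\hat A^+$ and the two projections in a general norm, and bring $B$ into the residual term. The argument below needs neither the identity nor singular values, and it makes no estimate of a perturbed pseudoinverse or of a projection.

Two of its ingredients are known. The description of the perturbed row space in Lemma 3.1 is the adjoint form of a fact from the theory of stable perturbations; see Chen and Xue [3] and Du and Xue [4]. The scaling of the normal equations is the one used for full column rank in [6, Lemma 4.1], where our $K$ is called $\Omega$. Our contribution is to combine the two in (1.1), which treats every rank at once. Both are proved below. Factors close to the identity on both sides of a matrix also occur, as the given perturbation, in the work of Castro-González, Dopico and Molera [2].

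## 2. Notation and Definitions

Scalars are real or complex. We write $M^*$ for the adjoint of $M$ and $\mathscr R(M)$ for its range. We fix vector and matrix norms such that, whenever the products are defined,

$$\|Mv\|\le\|M\|\,\|v\|,\qquad \|MN\|\le\|M\|\,\|N\|,\qquad \|M^*\|=\|M\|.$$

These are the norms of [6]. The second inequality, part of the usual meaning of "matrix norm", is not displayed there but is used in the proofs of its Lemmas 4.2 and 5.1.

DEFINITIONS. Throughout, $A$, $\hat A=A+\Delta A$, $b$, $x=A^+b\ne0$ and $\hat x=\hat A^+b$ keep their meaning, and $\|\Delta A\|\le\delta\|A\|$. Assumptions on the rank of $\hat A$ will be stated where they are needed.

(a) $pk(M)=\|M\|\,\|M^+\|$ is the *pseudocondition number* of $M$.

(b) $s=\|b\|/\|AA^+b\|=\|b\|/\|Ax\|$. This is the quantity written $\cos^{-1}(\widehat{Ab})$ or $\cos^{-1}(\widehat{Bb})$ in [6].

(c) $B$ is a matrix made of a maximal set of independent columns of $A$, $\Delta B$ is made of the corresponding columns of $\Delta A$, and $C=B^+A$.

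We use only the following elementary properties of the pseudoinverse [1, 5].

(d) $MM^+$ and $M^+M$ are the orthogonal projections on $\mathscr R(M)$ and $\mathscr R(M^*)$, and $M^+MM^+=M^+$. In particular $BB^+=AA^+$. Since $M=MM^+M$, we have $pk(M)\ge1$ for $M\ne0$.

(e) The vector $z=M^+b$ lies in $\mathscr R(M^*)$ and satisfies the normal equations $M^*(Mz-b)=0$.

(f) $A=BC$ and $A^+=C^+B^+$. Hence $pk(A)\le pk(B)\,pk(C)$.

*Proof of* (f). We have $BC=BB^+A=A$. Together with $C=B^+A$ this shows that $A$ and $C$ have the same row space, so $A^+A=C^+C$. Then $A^+=C^+CA^+=C^+B^+AA^+=C^+B^+$. ∎

## 3. Reduction to the Row Space of $A$

We first express the two properties (e) of $\hat x$ by means of $A^+$ and $\mathscr R(A^*)$.

LEMMA 3.1. *Suppose that $\operatorname{rank}\hat A\le\operatorname{rank}A$ and $\delta\,pk(A)<1$. Put*

$$G=(\Delta B\,B^+)^*,\qquad H=(A^+\Delta A)^*.$$

*Then $\operatorname{rank}\hat A=\operatorname{rank}A$, and*

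$$A^+(I+G)(\hat A\hat x-b)=0, \tag{3.1}$$

$$\hat x=(I+H)u\quad\text{for some }u\in\mathscr R(A^*). \tag{3.2}$$

*Proof.* The columns of $B+\Delta B$ are columns of $\hat A$, so $(B+\Delta B)^*(\hat A\hat x-b)=0$. Multiplication by $A^+B^{+*}$ gives (3.1), because $A^+(BB^+)^*=A^+AA^+=A^+$.

For $v\in\mathscr R(A^*)$ we have $v=(A^+A)^*v$, and therefore

$$(I+H)v=\hat A^*A^{+*}v\in\mathscr R(\hat A^*).$$

Since $\|H\|\le\delta\,pk(A)<1$, the map $I+H$ from $\mathscr R(A^*)$ to $\mathscr R(\hat A^*)$ is injective. By the rank assumption it is onto. Thus the ranks agree, and (3.2) follows from $\hat x\in\mathscr R(\hat A^*)$. ∎

LEMMA 3.2. *Let $G$, $H$ be any matrices satisfying (3.1) and (3.2), with $\|G\|\le g$ and $\|H\|\le w$. Put*

$$\rho=pk(A)\,[(1+g)(1+\delta)(1+w)-1],\qquad \tau=g\,s\,pk(A).$$

*If $\rho<1$, then*

$$\frac{\|\hat x-x\|}{\|x\|}\le\tau+(\rho+w)\,\frac{1+\tau}{1-\rho}. \tag{3.3}$$

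*Proof.* Let

$$K=A^+\,[(I+G)(A+\Delta A)(I+H)-A].$$

Multiplying out the bracket and bounding each term gives $\|K\|\le\rho$. Substitute (3.2) in (3.1). Since $A^+Au=u$, the result is

$$u+Ku=x+A^+Gb. \tag{3.4}$$

From $\|b\|=s\|Ax\|$ we get $\|A^+Gb\|\le\tau\|x\|$. Hence

$$(1-\rho)\|u\|\le(1+\tau)\|x\|.$$

Now take norms in $\hat x-x=A^+Gb+(H-K)u$. ∎

## 4. The Full Rank Case

When $A$ has full rank, one of the matrices $G$, $H$ can be replaced by zero.

THEOREM 4.1 (Pereyra [6, Theorem 4.4]). *Let $A$ have full rank, let $\kappa=pk(A)$, and suppose that $\alpha=\delta\kappa[1+\kappa(1+\delta)]<1$. Then for every $\Delta A$ with $\|\Delta A\|\le\delta\|A\|$,*

$$\frac{\|\hat x-x\|}{\|x\|}\le\frac{\alpha+\delta\kappa^2s}{1-\alpha}. \tag{4.1}$$

*Proof.* Lemma 3.1 applies, since the rank cannot increase and $\delta\kappa\le\alpha<1$.

If $A$ has full column rank, then $B=A$, and (3.2) holds with $H=0$ because $\mathscr R(A^*)$ is the whole space. Take $g=\delta\kappa$ and $w=0$. Then $\rho=\alpha$ and $\tau=\delta\kappa^2s$, and (3.3) is (4.1).

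If $A$ has full row rank, then so has $\hat A$. Thus $\hat A\hat x=b$, and (3.1) holds with $G=0$. Take $g=0$ and $w=\delta\kappa$. Then $\rho=\alpha$ and $\tau=0$, and (3.3) gives the bound $(\alpha+\delta\kappa)/(1-\alpha)$. This implies (4.1), since $\kappa\ge1$ and here $s=1$. ∎

The condition $\alpha<1$ is equivalent to the condition $\delta<\delta_0$ of [6].

## 5. The General Case

Write $p=pk(B)$ and $q=pk(C)$. The constants in Pereyra's theorem are

$$\alpha(B)=\delta p\,[1+p(1+\delta)],\qquad \gamma=\frac{2\alpha(B)}{1-\alpha(B)},\qquad \alpha(C)=\gamma q\,[1+q(1+\gamma)],$$

and $\eta(C)=1+q\|\Delta C\|/\|C\|$, where $\Delta C=(B+\Delta B)^+\hat A-C$. About $\eta(C)$ we need only that it is at least 1.

His smallness assumptions are $\alpha(B)<1$ and

$$\gamma<\frac{1}{2q}\left\{\sqrt{(1+q)^2+4}-(1+q)\right\}.$$

The latter is equivalent to $\alpha(C)<1$, because $\alpha(C)=(q\gamma)^2+(1+q)\,q\gamma$.

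THEOREM 5.1. *Let $A$ have any rank and let $b$ not be orthogonal to $\mathscr R(A)$. Suppose that*

$$\operatorname{rank}\hat A=\operatorname{rank}A,\qquad \max\left(\frac{\|\Delta A\|}{\|A\|},\frac{\|\Delta B\|}{\|B\|}\right)\le\delta,\qquad \alpha(B)<1,\qquad\alpha(C)<1.$$

*Then*

$$\frac{\|\hat x-x\|}{\|x\|}\le\frac{\alpha(C)+\delta p^2q\,s}{1-\alpha(C)}. \tag{5.1}$$

*In particular, the bound of* [6, Theorem 5.2] *holds:*

$$\frac{\|\hat x-x\|}{\|x\|}\le\varepsilon(\delta)=\frac1{1-\alpha(C)}\left\{\gamma q^2+\alpha(C)+\frac{q\,\eta(C)}{1-\alpha(B)}\left[\alpha(B)+\delta p^2s\right]\right\}. \tag{5.2}$$

*Proof.* Put $a=\alpha(B)$, $g=\delta p$ and $w=qa/p$. The definition of $\alpha(B)$ gives $(1+g)(1+\delta)=1+a/p$, so that $\delta p\le a/p$. By (f), the matrices of Lemma 3.1 satisfy

$$\|G\|\le g,\qquad \|H\|\le\delta\,pk(A)\le\delta pq\le w.$$

Using $1\le pk(A)\le pq$, and then $p\ge1$ and $2a\le\gamma$, we find

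$$w\le\rho\le pq\left[\Big(1+\frac ap\Big)\Big(1+\frac{qa}p\Big)-1\right]=aq\left[1+q\Big(1+\frac ap\Big)\right]\le\frac{\alpha(C)}2 .$$

Therefore both lemmas apply, $\rho+w\le\alpha(C)$, and (3.3) gives

$$\frac{\|\hat x-x\|}{\|x\|}\le\tau+\alpha(C)\,\frac{1+\tau}{1-\alpha(C)}=\frac{\alpha(C)+\tau}{1-\alpha(C)}.$$

Since $\tau\le\delta p^2q\,s$, this proves (5.1). Finally (5.1) implies (5.2), because $\eta(C)/(1-\alpha(B))\ge1$ and the additional terms in (5.2) are non-negative. ∎

The right side of (5.1) is $O(\delta)$ as $\delta\to0$, and $\Delta A\to0$ forces $\Delta B\to0$. So $M\mapsto M^+b$ is continuous at $A$ among matrices of the same rank, which is the remaining requirement in Pereyra's definition of strong $\varepsilon$-stability.

We can now explain why Wedin's estimate does not contain (5.2). His relative bound in the spectral norm [8] includes a term that is at least $\delta\,pk(A)^2\|b-Ax\|/(\|A\|\,\|x\|)$. Take

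$$A=\begin{pmatrix}1&0&t\\0&1&0\\0&0&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\N\end{pmatrix},\qquad t,N>0,$$

and let $B$ consist of the first two columns. Then $p=1$ and $pk(A)=q=\sqrt{1+t^2}>1$, and the term in question is $\delta q^2N$. In (5.2) the coefficient of first order in $\delta$ is $q\sqrt{1+N^2}$ plus a number independent of $N$. Thus (5.2) is the smaller bound when $N$ is large and $\delta$ is small.

## 6. Applications

(a) *A Bound That Needs No Choice of Columns.*

The proof of Lemma 3.1 uses only that $B$ consists of columns of $A$ which span $\mathscr R(A)$. We may therefore replace $B$ by $A$ there, whatever the rank. It follows that (3.3) holds with $g=w=\delta\,pk(A)$ for every rank preserving $\Delta A$ with $\|\Delta A\|\le\delta\|A\|$, provided that the corresponding $\rho$ is less than 1. No separate condition on $\Delta B$ is then required.

(b) *Simultaneous Perturbation of the Right Hand Side.*

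If $\hat x=\hat A^+(b+k)$, then Lemma 3.1 holds with $b+k$ in place of $b$, and the right side of (3.4) gains the term $A^+(I+G)k$. Under the hypotheses of the two lemmas, (3.3) therefore remains true with

$$\tau=pk(A)\,\frac{g\|b\|+(1+g)\|k\|}{\|AA^+b\|}.$$

For $\delta=g=w=0$ this is [6, Lemma 3.1].

## REFERENCES

[1] BEN-ISRAEL, A., and GREVILLE, T. N. E., *Generalized Inverses: Theory and Applications*, 2nd ed. (Springer, New York 2003).

[2] CASTRO-GONZÁLEZ, N., DOPICO, F. M., and MOLERA, J. M., *Multiplicative Perturbation Theory of the Moore–Penrose Inverse and the Least Squares Problem*, Linear Algebra Appl. *503*, 1–25 (2016).

[3] CHEN, G., and XUE, Y., *Perturbation Analysis for the Operator Equation $Tx=b$ in Banach Spaces*, J. Math. Anal. Appl. *212*, 107–125 (1997).

[4] DU, F., and XUE, Y., *The Characterizations of the Stable Perturbation of a Closed Operator by a Linear Operator in Banach Spaces*, Linear Algebra Appl. *438*, 2046–2053 (2013); arXiv:1209.1766.

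[5] PENROSE, R., *A Generalized Inverse for Matrices*, Proc. Camb. Philos. Soc. *51*, 406–413 (1955).

[6] PEREYRA, V., *Stability of General Systems of Linear Equations*, Aequationes Math. *2*, 194–206 (1969).

[7] STEWART, G. W., *On the Perturbation of Pseudo-Inverses, Projections and Linear Least Squares Problems*, SIAM Rev. *19*, 634–662 (1977).

[8] WEDIN, P.-Å., *Perturbation Theory for Pseudo-Inverses*, BIT *13*, 217–232 (1973).
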